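# Ranking Shortest Path Trees with Polylogarithmic Delay, with Extensions to Linear-Cost Zero-Inventory Ordering Policies

Claude

*Autonomous unpublished manuscript*

#### Abstract

We study the ranking of the zero-inventory ordering policies of a single-source uncapacitated network with $m$ arcs, linear costs and no negative cycle. We assume that the network is acyclic or that every non-source node has positive demand. Let $D$ be the total demand divided by the smallest positive demand. After one shortest path computation and $\mathrm{O}(m\log^7 m)$ preprocessing time, our deterministic algorithm reports the $k$th best policy, as one arc exchange in an earlier policy, in time polynomial in $\log(mkD)$. In particular, given one shortest path tree, the $K$ shortest path trees of a directed network are found in $(m+K)\log^{\mathrm{O}(1)}(m+K)$ time. The previous bound was $\mathrm{O}(Km)$.

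Keywords: Zero-inventory ordering policies; K shortest path trees; Ranking of extreme flows; K best solutions.

A zero-inventory ordering (ZIO) policy supplies each period either by a new order or from stock, never from both (Wagner and Whitin (1958)). Zangwill (1968) showed that this is a property of networks: in an extreme flow of a single-source uncapacitated network, every node is supplied through at most one arc. The same notion therefore covers several echelons, backlogging and transshipments. A ranked list of such policies is useful when the best one violates a condition left out of the model. Ranking extreme points by their linear cost is also the basis of the method of Murty (1968) for fixed charges.

Sedeño-Noda (n.d.) proposed an $\mathrm{O}(Kn^2)$ algorithm for the $K$ best ZIO policies of the $n$-period economic lot sizing problem. He observed that, with linear costs, the problem can be solved by the algorithm of Sedeño-Noda and González-Martín (2010) for the $K$ shortest path trees problem. That problem ranks the directed spanning trees of a network by the sum of their path lengths from the source. Their algorithm takes $\mathrm{O}(Km)$ time after one shortest path computation, and we know of no better published bound.

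For a single destination in an acyclic network, Eppstein (1998) obtains a bound that is additive in $m$ and $K$. With many destinations, one exchange alters the path lengths in a whole subtree and the flows on two paths, so it can alter the cost of almost every later exchange. This effect is absent when trees are ranked by the sum of their arc weights (Gabow (1977), Camerini et al. (1980)). Eppstein (2014) surveys these problems.

In this paper, we obtain an additive bound for any number of destinations, up to factors polylogarithmic in $m$, $K$ and the demand ratio $D$. Costs are linear, without negative cycles, and we treat two cases: acyclic networks with nonnegative demands, and arbitrary networks with positive demands. The remaining case, with both cycles and zero demands, contains the $K$ shortest simple paths problem. There, already $K=2$ is equivalent to all-pairs shortest paths under subcubic reductions (Vassilevska Williams and Williams (2018)).

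As in Hoffman and Pavley (1959) and Eppstein (1998), we describe a solution by its deviations from a shortest path tree. The fact that each ranked solution is one exchange away from an earlier one is due to Sedeño-Noda and González-Martín (2010) and, for Markov decision processes, to Dai and Goldsmith (2009). Our contribution is a proof that each of the $K$ best policies has a short description, from which its exchanges can be searched in a fixed data structure. We use the familiar observation that $q$ independent improvements give about $2^q$ better solutions. For the unranked enumeration of directed spanning trees, see Gawrychowski and Knapik (2026).

Section 1 states the problem and arranges the policies in a hierarchy ordered by cost. Section 2 proves that the best policies have short descriptions. Section 3 gives the algorithm and its complexity. Section 4 contains our conclusions.

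## 1. The network model and the $K$ best ZIO policies problem.

Let $G=(V,A)$ be a directed network with $n$ nodes, $m$ arcs and a source $0$ that reaches every node. Parallel arcs are allowed. Loops and arcs entering $0$ are discarded. Each arc $e$ has a real unit cost $c_e$, and no cycle has negative cost. The nodes $v\ne0$ have demands $d_v\ge0$, not all zero. We scale them so that the smallest positive demand is 1, and we write $d(U)=\sum_{v\in U}d_v$ and $D=d(V\setminus\{0\})$. The model is

$$\text{Minimize }\sum_{e\in A}c_ex_e \tag{1}$$

$$\text{subject to }\sum_{e\text{ enters }v}x_e-\sum_{e\text{ leaves }v}x_e=d_v\quad(v\neq0),\qquad x\ge0. \tag{2}$$

A *ZIO policy*, or simply a policy, is a feasible flow in which no node receives flow through two arcs. The $K$ best ZIO policies problem asks for the $K$ cheapest policies in order, or for all of them if there are fewer. We work in one of two cases:

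**(A)** $G$ is acyclic.

**(P)** $d_v>0$ for every $v\ne0$.

In both cases the arcs with positive flow form an out-tree rooted at $0$. In case (P), this is because no flow could enter a cycle of such arcs. Case (P) with unit demands is the $K$ shortest path trees problem. Arithmetic operations and comparisons are counted at unit cost.

From now on, *tree* means a directed out-spanning tree rooted at $0$, and *the arc of* $v$ is the tree arc entering $v$. Fix a shortest path tree $T^*$. We identify a policy with the tree obtained by giving each node without flow its arc in $T^*$. In case (P), every tree is a policy.

Replace the costs by the reduced costs with respect to $T^*$, which changes (1) by a constant. Then add a sufficiently small $\varepsilon>0$ to each arc outside $T^*$, which only breaks ties. We keep $\varepsilon$ symbolic. All tested quantities will be polynomials of bounded degree in $\varepsilon$, so this costs a constant factor. Thus $c_e=0$ for $e\in T^*$, and $c_e>0$ otherwise.

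For a tree $T$, the *label* $\pi_v(T)$ is the cost of its path from $0$ to $v$. Let $x_v(T)$ be the total demand of the descendants of $v$, including $v$, and put $x_v^*=x_v(T^*)$. The cost of $T$ is $C(T)=\sum_v d_v\pi_v(T)$. Given another tree $T'$, let $z$ be the last node on the path to $w$ in $T$ whose arc is different in $T'$. Then

$$\pi_w(T')-\pi_w(T)=\pi_z(T')-\pi_z(T). \tag{3}$$

If there is no such $z$, the difference is zero.

The words *above* and *below* will refer to $T^*$, and the word *descendant* to the tree $T$ under study. Let $S(v)$ consist of $v$ and the nodes below it.

We use heavy paths (Sleator and Tarjan (1983)). In a rooted forest, each non-leaf node has one *heavy* edge, to a child with a largest subtree. The other edges are *light*. A light child has at most half the subtree size of its parent. Number the nodes in a preorder of $T^*$ that visits heavy children first. Then $S(v)$ is an interval, and each path from $0$ in $T^*$ is a union of $\mathrm{O}(\log n)$ intervals.

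A node is *switched* in $T$ if its arc is not in $T^*$. Deleting the arcs of the switched nodes splits $T$ into *zones*: a zone $Z(0)$ rooted at the source, and a zone $Z(z)$ rooted at each switched node $z$. Labels are constant on each zone.

The *anchor* $\alpha(z)$ of a switched node is the last node of $Z(0)$ on the path to $z$ in $T$. Let $v\in Z(0)$. A node $u\in Z(0)$ descends from $v$ exactly when $u\in S(v)$, and a node of $Z(z)$ descends from $v$ exactly when $\alpha(z)\in S(v)$. Hence, with brackets denoting indicators,

$$x_v(T)=x_v^*+\sum_{z\text{ switched}}d(Z(z))\,\big([\alpha(z)\in S(v)]-[z\in S(v)]\big)\qquad(v\in Z(0)). \tag{4}$$

Let $\prec$ be a topological order in case (A), and the preorder in case (P). A node $v\ne0$ is *eligible* for a policy $T$ if $x_v(T)>0$ and $v$ precedes every switched node. Eligible nodes lie in $Z(0)$. For $e=(u,v)$, let $T+e$ be the result of replacing the arc of $v$ by $e$. The *parent* of a policy other than $T^*$ is obtained by giving its first switched node its arc in $T^*$.

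**Lemma 1.** *In cases (A) and (P), the parent of a policy is a policy. The children of a policy $T$ are the trees $T+e$ such that $e=(u,v)\notin T^*$, $v$ is eligible and $u$ does not descend from $v$. Moreover,*

$$C(T+e)-C(T)=x_v(T)\,\big(c_e+\pi_u(T)\big)>0. \tag{5}$$

*In case (A), the condition on $u$ always holds and $\pi_u(T)=0$.*

**Proof.** No node above the first switched node $v$ is switched, so restoring its arc gives a tree. In case (A), changing the arc of $v$ does not change the flow through $v$ or through later nodes. Therefore all switched nodes still carry flow, both after this operation and after its inverse. The inverse gives a tree exactly when $u$ does not descend from $v$. It raises the label of each descendant of $v$ by $c_e+\pi_u(T)$, which proves (5). In case (A), we have $u\prec v$, so $u\in Z(0)\setminus S(v)$. ∎

## 2. Describing the best ZIO policies.

In this section, we show that the two factors in (5) have short descriptions. Put $L=\lceil\log_2K\rceil+1$ and $\Lambda=\log_2(2D)$.

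**Definition 1.** A policy is *$K$-good* if fewer than $K$ policies are strictly cheaper.

Each of the $K$ best policies is $K$-good, and so is any policy that costs no more than a $K$-good one. For case (A) we use randomized rounding of a fractional flow, in the spirit of Raghavan and Thompson (1987). The randomness occurs only in the proof.

**Lemma 2.** *In case (A), a $K$-good policy $T$ has $\mathrm{O}(\Lambda(L+\Lambda))$ switched nodes whose zones have positive demand.*

**Proof.** Let $P$ be the set of these nodes, and suppose $P\ne\emptyset$. For $v\in P$, both $x_v^*$ and $x_v(T)$ lie in $[1,D]$. Hence there is a number $0<t\le D$ such that $x_v^*/x_v(T)\in[t,2t)$ for $q\ge|P|/(2\Lambda)$ nodes of $P$.

Build a random tree $T'$. Independently, each switched node $v$ keeps its arc with probability $t\,x_v(T)/(t\,x_v(T)+x_v^*)$, and otherwise takes its arc in $T^*$. Let $y$ be the average of the flows of $T$ and $T^*$ with weights $t/(1+t)$ and $1/(1+t)$. Every node with positive flow in $y$ chooses its arc with probability proportional to $y$.

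The value $x_v(T')$ depends only on the choices of nodes after $v$. By induction in reverse topological order, the expected flow of $T'$ is $y$, so its expected cost is $tC(T)/(1+t)$. Markov's inequality gives

$$\Pr[C(T')<C(T)]\ge\frac1{1+t}\ge\frac1{1+D}.$$

The zones of $T$ remain intact in $T'$. Thus every node of $P$ carries flow in $T'$, and the flow of $T'$ determines its choice. At each of the $q$ nodes above, both choices have probability at most $2/3$. A given policy therefore has probability at most $(2/3)^q$. It follows that $K(2/3)^q\ge1/(1+D)$, that is, $q=\mathrm{O}(L+\Lambda)$. ∎

Lemma 2 fails when there are cycles. Take a zero-cost path $0,1,\dots,h$ with unit demands. Add the arc $(0,h)$ and the arcs $(i+1,i)$, $1\le i<h$, each with cost 1. There are only $h+1$ trees, and one of them has $h$ switched nodes. We will show that chains of backward arcs are the only obstacle, and that the chains which matter can be tabulated in advance.

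For the rest of this section we assume case (P). We write $\pi(v)$ for $\pi_v(T)$.

Let $U$ be a set that contains every node above any of its members. To *reset* $U$ is to give all its nodes their arcs in $T^*$. The result is a tree, and by (3) no label increases. The cost decreases strictly if $U$ contains a switched node.

A switched node $z$ is a *successor* of a switched node $v$ if $v$ is the nearest switched node above $z$.

**Definition 2.** A *run* of $T$ is a sequence $v_1,\dots,v_h$ of switched nodes such that, for $i<h$, $v_{i+1}$ is the only successor of $v_i$ and $\pi(v_i)>\pi(v_{i+1})$.

In a run, $Z(v_i)=S(v_i)\setminus S(v_{i+1})$ for $i<h$.

**Lemma 3.** *Let $T$ be $K$-good.*

*(a) Fewer than $L$ switched nodes have no successor.*

*(b) Fewer than $L$ switched nodes have a label at least that of their parent in $T^*$.*

*Consequently, the switched nodes can be partitioned into at most $3L$ runs.*

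**Proof.** (a) Suppose that $q$ switched nodes have no successor. Their sets $S(v)$ are disjoint. For each subset of these nodes, reset everything outside the corresponding sets $S(v)$. This gives $2^q$ different trees, and all but at most one are strictly cheaper than $T$. Hence $q<L$.

(b) Suppose there are $q\ge1$ such nodes, and give any subset of them their arcs in $T^*$. Every arc $e=(u,v)$ of the result satisfies $\pi(u)+c_e\le\pi(v)$. A cycle would have zero cost and would lie in $T^*$, so the result is a tree. The same inequality shows that no label increases. A switched node with no switched node above it is among the $q$ nodes, and the $2^{q-1}$ subsets containing it give strictly cheaper trees. Hence $q<L$.

A maximal run starts at a node counted in (b), or at one of several successors of the same node. By (a), fewer than $2L$ nodes are of the second kind. ∎

The changes in Lemma 3 increase no label. The next lemma also uses changes that increase labels, and pays for them by resetting the beginning of a run.

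Fix a run $v_1,\dots,v_h$. An index $i<h$ is *free* if $v_i$ does not descend from $v_{i+1}$. A node $z\in Z(v_i)$ is *soft* if there is an arc $g=(u,z)\notin T$ with $c_g\le\pi(v_i)$ and $u\in Z(v_l)$ for some $l>i$.

**Lemma 4.** *A run of a $K$-good policy has $\mathrm{O}(L\Lambda)$ free indices, and $\mathrm{O}(L^2\Lambda)$ of its zones contain a soft node.*

**Proof.** Let $W_i$ be the total demand of the nodes that descend from at least one of $v_1,\dots,v_i$. Then $1\le W_1\le\dots\le W_h\le D$.

For an integer $q\ge1$, call $i$ a *jump* if $i=1$ or $\lfloor\log_{1+1/q}W_i\rfloor>\lfloor\log_{1+1/q}W_{i-1}\rfloor$. There are $\mathrm{O}(q\Lambda)$ jumps. The indices $j+1,\dots,k$ after a jump $j$ and before the next jump, if any, form a *window*. They satisfy $W_k-W_j<W_j/q$.

*Claim.* Let a tree $T'$ be obtained by resetting the path from $0$ to $v_j$ in $T^*$ and changing the arcs of some nodes in the zones of the window. If the labels of the latter nodes increase by at most $q\pi(v_j)$, then $C(T')<C(T)$.

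To see this, let $w$ descend from one of $v_1,\dots,v_j$. The last changed node on the path to $w$ in $T$ has label at least $\pi(v_j)$, so it is not in a zone of the window. It has therefore been reset, and by (3) the label of $w$ falls by at least $\pi(v_j)$. The label of any other node can increase only if that node descends from one of $v_{j+1},\dots,v_k$, and then by at most $q\pi(v_j)$. Thus

$$C(T')-C(T)\le-\pi(v_j)W_j+q\pi(v_j)(W_k-W_j)<0.$$

Below, $\delta(v)$ denotes $\pi_v(T')-\pi(v)$.

*Soft nodes.* Take $q=L$, and suppose that the zones of a window contain $L$ soft nodes. Perform the reset in the Claim, and give any subset of these nodes their arcs $g$.

The old labels increase strictly along each arc $g$ and weakly along each arc of $T$. The reset nodes are connected to the source. Hence no cycle is created. Along a path from $0$ in the new tree, $\delta$ is nonpositive on the reset nodes. After them, it is constant along arcs of $T$, and it grows by at most $c_g\le\pi(v_j)$ along each arc $g$.

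The Claim now gives $2^L$ strictly cheaper trees, a contradiction. So the zones of each window contain fewer than $L$ soft nodes. Counting the zones of the jumps as well gives the bound.

*Free indices.* Take $q=1$. Suppose that there are $L$ free indices $i$ of equal parity with $j<i<k$, and let $Y$ be any subset of them. Perform the reset in the Claim, and give $v_{i+1}$ its arc in $T^*$ for each $i\in Y$. This attaches $v_{i+1}$ to $Z(v_i)$. By parity, the arc of $v_i$ is unchanged.

We prove by decreasing induction on $i\in Y$ that $v_{i+1}$ is reachable from $0$ and that $\delta(v_{i+1})\le\pi(v_i)$. Consider the last changed node on the path to $v_i$ in $T$.

- If there is none, or if it has been reset, then $v_i$ is reachable and $\delta(v_i)\le0$.
- Otherwise it is $v_{l+1}$ with $l\in Y$. Its label is smaller than $\pi(v_i)$, so $l\ge i$. Also $l\ne i$, because $i$ is free. By induction, $v_i$ is reachable and $\delta(v_i)\le\pi(v_l)\le\pi(v_{i+1})$.

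In both cases $v_{i+1}$ is reachable, and $\delta(v_{i+1})=\delta(v_i)+\pi(v_i)-\pi(v_{i+1})\le\pi(v_i)$.

All changed nodes are reachable, so the result is a tree. The Claim again gives $2^L$ strictly cheaper trees, a contradiction. Hence each jump and its window contain $\mathrm{O}(L)$ free indices. ∎

An index $i<h$ of a run is *linked* if the arc of $v_i$ has its tail in $Z(v_{i+1})$. Cut each run of Lemma 3 after every index that is not linked or whose zone contains a soft node. We call the resulting sequences *chains*.

**Lemma 5.** *A $K$-good policy has $\mathrm{O}(L^4\Lambda)$ chains.*

**Proof.** Call a switched node $v$ *backward* if the tail of its arc lies in $S(v)$. We first count the switched nodes that are not backward.

Let $v_i$ be such a node in a run $v_1,\dots,v_h$. The tail of its arc has a label smaller than $\pi(v_i)$, so it lies in none of $Z(v_1),\dots,Z(v_{i-1})$. It is not in $S(v_i)$ either, so it lies outside $S(v_1)$.

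Reset $V\setminus S(v_1)$, obtaining a $K$-good tree $T'$. In $T'$, the node $v_i$ descends from no other switched node. By Lemma 3(b), the sequence $v_1,\dots,v_h$ splits into at most $L$ runs of $T'$. In its new run, $v_i$ is last or has a free index. By Lemma 4, the original run has $\mathrm{O}(L^2\Lambda)$ nodes that are not backward. Thus $T$ has $\mathrm{O}(L^3\Lambda)$ of them.

Now let $i<h$ be neither free nor linked in a run of $T$. Let $v_{i+1}=z_0,z_1,\dots,z_r=v_i$ be the switched nodes on the path of $T$ from $v_{i+1}$ to $v_i$. Then $r\ge2$, and the arc of $z_t$ has its tail in $Z(z_{t-1})$.

If $z_t$ is backward, it is above $z_{t-1}$. If all of $z_1,\dots,z_r$ were backward, $z_1$ would lie strictly between $v_i$ and its successor in $T^*$, which is impossible. So some $z_t$, $t\ge1$, is not backward. Its label lies in $(\pi(v_{i+1}),\pi(v_i)]$, and these intervals are disjoint within a run.

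Each run therefore has $\mathrm{O}(L^3\Lambda)$ such indices. Lemma 4 bounds the other cuts, and there are at most $3L$ runs. ∎

We now tabulate the possible chains, using only $G$ and $T^*$.

Halve every heavy path of $T^*$ recursively, and call all the resulting paths, including the heavy paths themselves, *canonical*. Each node lies on $\mathrm{O}(\log n)$ canonical paths. Each directed path of $T^*$ can be partitioned into $\mathrm{O}(\log^2n)$ of them. When comparing arcs, we break ties in cost by a fixed numbering.

Let $J$ be a canonical path with lowest node $b$. A *$J$-arc* is an arc $(u,z)$ with $z\in J$ and $u\in S(z)\setminus S(b)$. It *crosses* $y\in J$ if $z$ is strictly above $y$ and $u\in S(y)$. When some $J$-arc crosses $y$, define:

- $a(y)$, the cheapest $J$-arc crossing $y$;
- $f(y)$, the head of $a(y)$;
- $R(y)=S(f(y))\setminus S(y)$, the *region* of $y$.

Taking $f(y)$ as the parent of $y$ defines a forest $F_J$ on $J$, with its own heavy and light edges.

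**Definition 3.** A node $y\in J$ is *stored* if the following conditions hold.

1. The edges from $y$ to $f(y)$ and from $f(y)$ to $f^2(y)$ exist and are heavy in $F_J$.
2. No $J$-arc other than $a(f(y))$ crosses $f(y)$ and is cheaper than $a(y)$.

A *track* of $J$ is a maximal sequence $y_1,\dots,y_r$ of stored nodes with $y_{i+1}=f(y_i)$.

The tracks of $J$ are disjoint, because each node has at most one heavy child. The regions of one track are also disjoint. Regions of different tracks may overlap, but only a little.

**Lemma 6.** *Over all canonical paths, each node $u$ lies in $\mathrm{O}(\log^3n)$ regions of stored nodes.*

**Proof.** If $u$ lies in a region of $J$, the path from $0$ to $u$ in $T^*$ has its last node on the heavy path containing $J$ at some $p\in J$. This holds for $\mathrm{O}(\log^2n)$ canonical paths. Fix one, and write $y<z$ when $y$ is above $z$ on it. Then $u\in R(y)$ means $f(y)\le p<y$.

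Let $y$ and $z$ be different stored nodes with this property. We have $a(y)\ne a(z)$, since otherwise both would be heavy children of the same node. Suppose that $a(y)$ is the cheaper arc.

Follow the sequence $y,f(y),f^2(y),\dots$, and let $w$ be its last node strictly below $f(z)$. Either $w=y$, or $f(z)<w\le p$, in which case $a(z)$ crosses $w$. In both cases $w\ne z$, and $a(w)$ exists and is either $a(z)$ or a cheaper arc. There are two possibilities.

- If $f(w)=f(z)$, then $w$ is a light child of $f(z)$.
- If $f(w)<f(z)$, then $a(w)$ crosses $f(z)$ and is cheaper than $a(z)$. By Definition 3, $a(w)=a(f(z))$. So $w$ is a light child of $f^2(z)$.

The first two edges from $y$ are heavy, so $f^2(y)$ belongs to the subtree of $w$ in $F_J$. Hence the subtree of $f^2(y)$ has at most half the size of the subtree of $f^2(z)$. Ordering the stored nodes whose regions contain $u$ by their arcs, these sizes at least double at each step. So there are $\mathrm{O}(\log n)$ of them for this $J$. ∎

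**Definition 4.** A *segment* of $T$ is a sequence $v_1,\dots,v_h$ of switched nodes such that either $h=1$, or $v_h,v_{h-1},\dots,v_2$ are consecutive nodes of one track and, for each $i<h$:

1. $v_{i+1}$ is the only successor of $v_i$;
2. the arc of $v_i$ is $a(v_{i+1})$, and its tail lies in $Z(v_{i+1})$.

**Theorem 1.** *In case (P), the switched nodes of a $K$-good policy can be partitioned into $\mathrm{O}(L^4\Lambda\log^3n)$ segments.*

**Proof.** By Lemma 5, it suffices to split a chain $v_1,\dots,v_h$ into $\mathrm{O}(\log^3n)$ segments. Let $e_i$ be the arc of $v_i$. Partition the path from $v_1$ to $v_h$ in $T^*$ into $\mathrm{O}(\log^2n)$ canonical paths. Let $J$ be one of them, containing the chain nodes $v_r,\dots,v_t$.

Let $r\le i\le t-2$. The tail of $e_i$ lies in $S(v_{i+1})\setminus S(v_{i+2})$, so $e_i$ is a $J$-arc crossing $v_{i+1}$.

Any other $J$-arc $g$ crossing $v_{i+1}$ has its head in some $Z(v_l)$ with $l\le i$, and its tail in $S(v_{i+1})\setminus S(v_h)$. It is not in $T^*$. It is not $e_l$ with $l<i$ either, since that arc has its tail in $Z(v_{l+1})$. Thus $g\notin T$. As $Z(v_l)$ has no soft node,

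$$c_g>\pi(v_l)\ge\pi(v_i)\ge\max\{c_{e_i},c_{e_{i+1}}\}. \tag{6}$$

It follows that $a(v_{i+1})=e_i$, so $v_{t-1},\dots,v_r$ is a path of $F_J$. Inequality (6) also shows that $v_{r+2},\dots,v_{t-1}$ satisfy condition 2 of Definition 3. The path has $\mathrm{O}(\log n)$ light edges, so all but $\mathrm{O}(\log n)$ of its nodes are stored.

Cut between $v_i$ and $v_{i+1}$ unless $r\le i\le t-2$ and $v_{i+1}$ is stored. This splits the chain nodes on $J$ into $\mathrm{O}(\log n)$ segments. ∎

## 3. An algorithm for the $K$ best ZIO policies.

We now use these descriptions to find the cheapest children of a policy without scanning the arcs. The search relies on two standard data structures.

**Lemma 7.** *Consider $N$ items, each with three coordinates and two numbers $X$ and $Y$. After $\mathrm{O}(N\log^4N)$ preprocessing time, the following query takes $\mathrm{O}(\log^4N)$ time: given an axis-parallel box and numbers $\beta,\gamma$, find an item in the box that minimizes $(X+\beta)(Y+\gamma)$.*

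**Proof.** A three-dimensional range tree (Bentley (1980)) stores subsets of total size $\mathrm{O}(N\log^3N)$ and expresses each box as a union of $\mathrm{O}(\log^3N)$ of them. Within a subset we must minimize $XY+\gamma X+\beta Y$, which is a linear function of the point $(X,Y,XY)$. For $r$ points in three dimensions, an extreme point in a given direction can be found in $\mathrm{O}(\log r)$ time after $\mathrm{O}(r\log r)$ preprocessing (Edelsbrunner and Maurer (1985)). Build this structure for every subset. ∎

We apply Lemma 7 to several lists of arcs outside $T^*$. The coordinates of $e=(u,v)$ are its position in the list, the preorder number of $v$, and $x_v^*$. We set $X=x_v^*$ and, unless stated otherwise, $Y=c_e$.

In case (A) there is one list, containing all arcs outside $T^*$ in the topological order of their heads. In case (P) the lists are:

1. all arcs outside $T^*$, in the preorder of their tails;
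2. the sublist of those with $u\notin S(v)$;
3. for each track $y_1,\dots,y_r$, the arcs outside $T^*$ with tails in its regions, ordered by region. For $u\in R(y_i)$ we put $\lambda(u)=\sum_{j\le i}c_{a(y_j)}$ and $Y=c_e+\lambda(u)$.

Each arc is a $J$-arc for $\mathrm{O}(\log n)$ paths $J$, and it crosses an interval of each. So all the forests and tracks can be found by sweeps with a heap in $\mathrm{O}(m\log^2m)$ time. By Lemma 6, the lists have total length $\mathrm{O}(m\log^3n)$. The whole preprocessing takes $\mathrm{O}(m\log^7m)$ time.

The *description* of a policy is defined as follows.

- In case (A), it lists the switched nodes $z$ with $d(Z(z))>0$, together with this demand and $\alpha(z)$.
- In case (P), it lists a partition of the switched nodes into the fewest segments. For each segment we record its ends and, if it has more than one node, the $\mathrm{O}(\log n)$ tracks for which Definition 4 holds.

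The *size* of a description is one plus its number of entries.

**Lemma 8.** *In cases (A) and (P), suppose that a description of $T$ of size $s$ is given. In time polynomial in $s$ and $\log m$, we can compute:*

*(a) a description of any given child of $T$;*

*(b) a partition of the arcs defining the children of $T$ into $\mathrm{O}(s^2\log n)$ boxes, each with numbers $\beta,\gamma$ such that (5) equals $(X+\beta)(Y+\gamma)$ throughout the box.*

**Proof.** *Case (A).* For the child $T+(u,v)$, replace every anchor in $S(v)$ by $u$. The new zone $Z(v)$ has demand $x_v^*$ minus the listed demands of the nodes $z\in S(v)$. If this is positive, add $v$ with anchor $u$. This proves (a).

By (4) and the choice of preorder, the nodes split into $\mathrm{O}(s\log n)$ intervals such that, on each, $x_v(T)=x_v^*+\beta$ for all $v\in Z(0)$ and a constant $\beta$. Eligibility means that the arc lies in a prefix of the list and that $x_v^*>-\beta$. Each interval therefore gives one box, with $\gamma=0$. This proves (b).

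*Case (P).* We can find the zone of any node $u$. Among the segments whose first node $z$ satisfies $u\in S(z)$, take the lowest, and use binary search along its track. If there is no such segment, then $u\in Z(0)$.

(a) The nodes of a segment are consecutive in the preorder list of switched nodes, and the child $T+(u,v)$ adds $v$ at the front of that list. Add $v$ to the first segment if Definition 4 allows it. Otherwise start a new segment.

To test this, let $v_1$ be the first node of that segment. We check that $u\in Z(v_1)$ and that no segment begins in $S(v)\setminus S(v_1)$. We also check that $v_1$ is stored with $a(v_1)=(u,v)$ on one of the recorded tracks, or on any track through $v_1$ if the segment has one node.

Whether a sequence starting at $z$ is a segment depends only on the arcs of the nodes in $S(z)$, and later exchanges do not change those arcs. Thus our rule builds the greedy partition from the end of the list. Every consecutive part of a segment is a segment, so the greedy partition has the fewest segments.

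(b) To a segment $v_1,\dots,v_h$, associate its *part*, the union of its zones. It consists of the *body* $S(v_1)\setminus S(v_h)$ and the zone $Z(v_h)$. Every node of the part is reached from $v_h$ within the part, so all its zones have the same anchor. For $i<h$, we have $Z(v_i)=R(v_{i+1})$ and $\pi(v_i)=\pi(v_{i+1})+c_{a(v_{i+1})}$. Hence $\pi_u(T)=\lambda(u)+\gamma$ on the body, for a constant $\gamma$.

Contracting $Z(0)$ and each part gives a tree with $s$ nodes. We construct it by locating the tail of the arc of each $v_h$. Traversing it from the root gives all anchors, all labels $\pi(v_h)$ and all constants $\gamma$. The demands of the parts are obtained by subtracting values $x^*$.

By (4), the eligible nodes split into $\mathrm{O}(s\log n)$ preorder intervals with two properties. On each interval, $x_v(T)-x_v^*$ is a constant $\beta$. Also, each part descends either from all its nodes or from none.

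The tails split into $\mathrm{O}(s)$ groups, each giving an interval of one list:

- Each body uses the list of its track, with the constant $\gamma$ found above.
- The zones $Z(v_h)$ form $\mathrm{O}(s)$ preorder intervals in total. They use list 1, with $\gamma=\pi(v_h)$.
- The zone $Z(0)$ forms $\mathrm{O}(s)$ preorder intervals. They use list 2, with $\gamma=0$.

Pair every group of tails with every interval of heads. Discard a pair if the group lies in a part that descends from those heads. For tails in $Z(0)$, list 2 already omits exactly the arcs whose tail descends from their head. By Lemma 1, the remaining pairs are the required boxes. ∎

The algorithm keeps boxes in a heap $Q$. It uses the following procedure.

```
Procedure InsertBox(p, B);
(1) If B contains an arc then
(2)     Find the arc e of B minimizing (X+β)(Y+γ);     /* Lemma 7 */
(3)     Insert (p, B, e) in Q with key C(T^p) + (X+β)(Y+γ);
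```

```
K Best Trees (KBT) Algorithm;
     /* Initialization */
(1)  Compute T*, the reduced costs, the lists and their structures;
(2)  Set k = 1; report T^1 = T*, whose description has no entries;
(3)  Create heap Q;
(4)  For each box B of T^1 do InsertBox(1, B);
(5)  While (k < K) and (Q ≠ ∅) do
(6)      Extract an element (p, B, e) of minimum key from Q;
(7)      Set k = k+1; report T^k = T^p + e as the pair (p, e), with its cost;
(8)      Let B', B'' be the parts of B before and after e in its list;
(9)      InsertBox(p, B'); InsertBox(p, B'');
(10)     Compute the description and the boxes of T^k;  /* Lemma 8 */
(11)     For each box B of T^k do InsertBox(k, B);
```

The original cost of a policy is recovered by putting $\varepsilon=0$ and adding the optimal value of (1). Any reported tree can be written out in $\mathrm{O}(n)$ time, since fewer than $n$ parent pointers lead back to $T^*$.

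**Theorem 2.** *Consider a single-source uncapacitated network with linear costs and no negative cycle, in case (A) or case (P). After one shortest path computation and $\mathrm{O}(m\log^7m)$ further time, the KBT algorithm reports the ZIO policies in nondecreasing order of cost, without repetition. The iteration that reports the $k$th policy takes $\log^{\mathrm{O}(1)}(mkD)$ worst-case time. Apart from the shortest path computation, the $K$ best policies require*

$$\mathrm{O}(m\log^7m)+K\log^{\mathrm{O}(1)}(mKD)$$

*time and space.*

**Proof.** By Lemma 8(b) and lines (8), (9) and (11), the following invariant holds at line (5). The boxes in $Q$ partition the unreported children of the reported policies, and the key of each box is the cost of its cheapest child.

Take any unreported policy and follow its parents towards $T^*$. By Lemma 1, this reaches an unreported child of a reported policy without increasing the cost. Hence line (6) selects a cheapest unreported policy. Each policy has one parent, so none is repeated.

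In particular, $T^k$ is $k$-good. By Lemma 2 or Theorem 1, its description has size $\log^{\mathrm{O}(1)}(mkD)$, and the same holds for its parent. By Lemmas 7 and 8, the iteration takes $\log^{\mathrm{O}(1)}(mkD)$ time and as many heap operations. The heap then has $k\log^{\mathrm{O}(1)}(mkD)$ elements, so these operations satisfy the same bound. Summing over $k$ and adding the preprocessing gives the total time, which also bounds the space. ∎

With unit demands we have $D=n-1$, and Theorem 2 gives the next result.

**Corollary 1.** *Given one shortest path tree of a directed network with real lengths and no negative cycle, its $K$ shortest path trees can be listed in order in $(m+K)\log^{\mathrm{O}(1)}(m+K)$ deterministic time. Each tree after the first is reported as one arc exchange in an earlier tree.*

## 4. Conclusions.

The $K$ shortest path trees problem does not require a pass over the network for each tree. After one shortest path computation, it can be solved within polylogarithmic factors of the time needed to read the arcs and report $K$ answers. The same holds for linear-cost ZIO policies in cases (A) and (P), with additional factors polylogarithmic in $D$. Case (A) includes multi-echelon systems with an acyclic time-expanded network and warehouses that have no demand of their own. Case (P) allows backlogging and transshipments in both directions.

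The exponents in our analysis are large, and we make no claim about practical speed. Setup costs are not covered, although the algorithm can supply the ranked extreme points used by the method of Murty (1968).

Some dependence on $D$ is unavoidable in Lemma 2. Take a zero-cost path $0,1,\dots,h$ with demands $d_i=(h+1)^i$, and add arcs $(0,i)$ of cost $(h+1)^{-i}$. A policy costs at most $h$ exactly when its switched nodes form a suffix of the path. The $(h+1)$th best policy therefore has $h$ switched nodes. Whether a different method can remove $D$ from the running time remains open.

## References.

Bentley, J. L., 1980. Multidimensional divide-and-conquer. Communications of the ACM 23 (4), 214-229.

Camerini, P. M., Fratta, L., Maffioli, F., 1980. The K best spanning arborescences of a network. Networks 10 (2), 91-110.

Dai, P., Goldsmith, J., 2009. Finding best k policies. Algorithmic Decision Theory, Lecture Notes in Computer Science 5783, 144-155.

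Edelsbrunner, H., Maurer, H. A., 1985. Finding extreme points in three dimensions and solving the post-office problem in the plane. Information Processing Letters 21 (1), 39-47.

Eppstein, D., 1998. Finding the k shortest paths. SIAM Journal on Computing 28 (2), 652-673.

Eppstein, D., 2014. k-best enumeration. arXiv:1412.5075.

Gabow, H. N., 1977. Two algorithms for generating weighted spanning trees in order. SIAM Journal on Computing 6 (1), 139-150.

Gawrychowski, P., Knapik, M., 2026. Enumerating all directed spanning trees in optimal time. arXiv:2603.11763.

Hoffman, W., Pavley, R., 1959. A method for the solution of the Nth best path problem. Journal of the ACM 6 (4), 506-514.

Murty, K. G., 1968. Solving the fixed charge problem by ranking the extreme points. Operations Research 16 (2), 268-279.

Raghavan, P., Thompson, C. D., 1987. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. Combinatorica 7 (4), 365-374.

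Sedeño-Noda, A., n.d. Ranking zero-inventory ordering policies. Manuscript, Universidad de La Laguna.

Sedeño-Noda, A., González-Martín, C., 2010. On the K shortest path trees problem. European Journal of Operational Research 202 (3), 628-635.

Sleator, D. D., Tarjan, R. E., 1983. A data structure for dynamic trees. Journal of Computer and System Sciences 26 (3), 362-391.

Vassilevska Williams, V., Williams, R. R., 2018. Subcubic equivalences between path, matrix, and triangle problems. Journal of the ACM 65 (5), Article 27.

Wagner, H. M., Whitin, T. M., 1958. Dynamic version of the economic lot size model. Management Science 5 (1), 89-96.

Zangwill, W. I., 1968. Minimum concave cost flows in certain networks. Management Science 14 (7), 429-450.
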